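# Exact Markov Partitions for Uniformly Noisy Systems on Compact Connected Phase Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cutting the phase space of a stochastic system into cells yields a symbol sequence, which is usually not generated by any finite automaton. This paper shows that the defect can be removed by cutting the space of finite trajectory segments instead. Consider a stationary Markov process on a compact connected metric space, with a nonatomic stationary law of full support and a transition density bounded away from zero and infinity. For every $\varepsilon>0$ there is a finite partition of trajectory segments whose symbol sequence is *exactly* a Markov chain, and whose current symbol locates the state within $\varepsilon$ *with probability one*. For a smooth nondegenerate diffusion on a closed connected manifold, sampled at any fixed lag, segments of two points suffice. The chain then has exactly the leading eigenvalues of the system, and the partitions can be nested to any finite depth. Examples show that neither connectedness nor positivity can be dropped, that the segment length is unbounded in general, and that one point does not suffice for reversible diffusions.

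**Zusammenfassung:** Betrachtet werden stationäre Markovprozesse auf kompakten, zusammenhängenden metrischen Räumen, mit atomloser Verteilung von vollem Träger und einer Übergangsdichte zwischen zwei positiven Konstanten. Zu jeder Auflösung gibt es eine endliche Partition von Trajektorienstücken, deren Symbolfolge exakt eine Markovkette ist und den Zustand fast sicher mit dieser Auflösung bestimmt. Für zeitdiskret abgetastete, glatte, nichtentartete Diffusionen auf geschlossenen zusammenhängenden Mannigfaltigkeiten genügen Stücke aus zwei Punkten.

## 1 Introduction

Jaeger [9] proposed to analyze an autonomous agent in three stages. A continuous stochastic trajectory is turned into symbols, the symbols are described by a finite-state generator, and the generator is coarsened into a hierarchy. The passage from the first stage to the second rests on the assumption that the symbols have a finite-state description. This is not automatic. A cell of phase space discards the position inside the cell, and the discarded information returns as memory, normally of unbounded range.

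In this article I ask whether the symbols can be chosen so that the assumption is true. I require three things of them:

- Each symbol is a function of a trajectory segment of fixed finite length.
- The symbol sequence is a finite Markov chain, with no approximation error.
- Each symbol determines the current state to a prescribed accuracy, with no probability of failure.

The way to an answer is suggested in [9, section 3.1]. Jaeger argues there that behavioral units must be sought in $E\times E$ rather than in the phase space $E$. He envisages a series of descriptions sensitive to position, direction, curvature and so on, and expects direction to be enough in practice. For the three requirements above, I determine how far one has to go in such a series.

1. Some finite number of points always suffices if $E$ is compact and connected and the system is uniformly noisy in the sense of definition 2.1. The transition density need only be measurable (theorem 3.1).
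2. Two points suffice for every smooth nondegenerate diffusion on a closed connected manifold, reversible or not. One also obtains exact eigenvalues and exact hierarchies (theorem 4.1).
3. One point does not suffice for any reversible diffusion of this kind. For some uniformly noisy systems, no fixed number of points suffices at all resolutions (proposition 5.1).

These are existence results for a system whose law is known. The cells are Borel sets, and I give no bound on their number.

Section 2 fixes the terms and reviews earlier approaches. Sections 3 and 4 prove the two existence theorems, by different methods. Section 5 shows where the hypotheses are needed, and section 6 concludes.

## 2 Finite-state descriptions of continuous stochastic systems

**Definition 2.1** Let $E$ be a compact metric space and $\pi$ a nonatomic probability measure of full support on $E$. A *uniformly noisy system* is a stationary Markov process $(X_t)_{t\in\mathbb Z}$ with marginal $\pi$ and transition operator

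$$Pf(x)=\int p(x,y)f(y)\,\pi(dy),$$

where $p$ is Borel and $1/C\le p\le C$ for some $C>1$.

The constant $C$ is arbitrary, so the noise may be weak and the system strongly metastable.

**Definition 2.2** Let $I$ be a finite interval of integers containing $0$, and $\Sigma$ a finite set. A Borel map $h:E^I\to\Sigma$ is a *Markov partition* with *window* $I$ if

$$Y_t=h\big((X_{t+i})_{i\in I}\big)$$

is a first-order Markov chain. Its *cells* are the sets $h^{-1}(a)$. Its *mesh* is at most $\varepsilon$ if there are sets $E_a\subseteq E$ of diameter at most $\varepsilon$ such that $X_t\in E_{Y_t}$ almost surely.

Label each transition of $Y$ by its target. The result is a probabilistic generator in the sense of [9, definition 4.8], in which every symbol fixes the state.

Earlier work follows two routes. The first keeps ordinary cells and accepts an error. Markov state models belong here. Their error is estimated by Sarich, Noé and Schütte [22]. Aristoff, Webber and Zuckerman [3] take the failure of the Markov property as given and construct unbiased estimators of particular observables. Lippolis and Cvitanović [17] use the noise itself to select a finite transition graph that approximates a chaotic map.

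The second route insists on exactness. The classical Markov partitions [1] [4], from which I borrow the name, depend on deterministic hyperbolic dynamics. For stochastic processes, Ornstein's theory [19] gives exact independent or Markov codings, which in general read the entire trajectory. Finitary codings of countable-state chains (see [23]) read a random finite part, without a uniform bound. Kurtz and Swanson [12], building on the theory of Markov functions [20], couple a general Markov process to an exact finite chain that shares some of its eigenvalues. This is the closest precedent for section 4. Their chain uses additional randomness, and given its state, the continuous process still has an everywhere positive density.

Thus the first route has finite windows and small mesh, while the second has exactness. I know of no earlier theorem that provides all three for a general class of noisy systems.

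## 3 Deriving an exact symbol sequence from a noisy trajectory

**Theorem 3.1** Let $X$ be a uniformly noisy system on a connected space $E$. For every $\varepsilon>0$, $X$ has a Markov partition of mesh at most $\varepsilon$. Its symbols can be taken to be overlapping blocks of a sequence $(U_t)$ of independent, uniformly distributed, finite-valued variables, each a function of a finite window of $X$.

### 3.1 The idea, and two lemmas

Independent symbols are easy to produce. One applies to each new observation its conditional distribution function, as Rosenblatt did [21]. The difficulty is to recover the state from finitely many of these *innovations*. A decoder that starts from a wrong state may amplify its error along certain innovation sequences, and we cannot afford to lose any of them.

I therefore reveal each state gradually, through increasingly sharp noisy signals. This device comes from stochastic localization [8], where it is known to yield Lipschitz maps [18]. Here the signals are also staggered in time: coarse signals about later states are read long before sharp signals about earlier ones. This makes the decoder contract along every innovation sequence.

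The signals require auxiliary randomness. The first lemma extracts it from the trajectory. It is a version with a parameter of the theorem of Lyapunov and of Dvoretzky, Wald and Wolfowitz [7], and the argument is that of Lindenstrauss [16].

**Lemma 3.2** Let $g_a$, $a\in\Sigma$, be nonnegative Borel functions on $E\times E$ with sum $1$. Let $f_1,\dots,f_r$ be bounded Borel functions on $E\times E$. There are Borel maps $h:E\times E\to\Sigma$ and $\zeta:E\times E\to[0,1]$ such that $g_{h(x,y)}(x,y)>0$ almost everywhere and, for almost every $x$,

$$\int 1[h(x,y)=a,\ \zeta(x,y)\in S]\,f_i(x,y)\,\pi(dy)=|S|\int g_a(x,y)f_i(x,y)\,\pi(dy)$$

for all $a$, $i$ and all Borel sets $S\subseteq[0,1]$.

**Proof** Consider all nonnegative families $(g'_a)$ with sum $1$ that vanish where $g_a$ does and have the same integrals against the $f_i(x,\cdot)$ for almost every $x$. They form a convex, weak\*-compact subset of $L^\infty(\pi\otimes\pi)^\Sigma$. Take an extreme point.

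Suppose it is not $\{0,1\}$-valued. Then two components exceed some $\gamma>0$ on a set of positive measure. Cut each $x$-section of this set into $r+1$ pieces of equal measure. This can be done measurably in $x$ by identifying $(E,\pi)$ with the unit interval. Linear algebra gives a step function on these pieces, measurable in $x$ and of maximum modulus $\gamma$, that is orthogonal to all $f_i(x,\cdot)$. It can be transferred between the two components in either direction, contradicting extremality.

The extreme point thus defines $h$. Apply the same argument to halve each cell with respect to all these integrals, halve the halves, and so on. The successive choices are the binary digits of $\zeta$. □

The second lemma is the usual Doeblin estimate. Put $\theta=1-C^{-2}$.

**Lemma 3.3** Let $r_0<s\le r_1$. Start the process at $X_{r_0}=x_0$, weight its law by $\prod g_r(X_r)$, and normalize. The product runs over $r_0<r\le r_1$, $r\ne s$, and the $g_r\ge0$ are bounded with $\pi(g_r)\ge c>0$. Let $m$ be the resulting $\pi$-density of $X_s$. Then $m\ge C^{-4}$. If $m'$ arises in the same way from $x_0'$ and $g_r'$, then

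$$\|m-m'\|_{L^1(\pi)}\le A\Big(\theta^{s-r_0}+\sum_r\theta^{|r-s|}\|g_r-g'_r\|_\infty\Big),$$

where $A$ depends only on $C$ and $c$.

**Proof** Put $g_s=1$. Under the weighted law, the density of $X_r$ is proportional to $g_r$ times a function whose values differ by a factor of at most $C^4$. This gives the lower bound. It also shows that replacing $g_r$ by $g'_r$ changes the law of $X_r$ by at most $2C^4\|g_r-g_r'\|_\infty/c$ in $L^1$. The replacement does not change the conditional law of $X_s$ given $X_r$.

The weighted process is Markov. Its forward transition densities have the form $p(x,y)v(y)/Pv(x)$, which is at least $C^{-2}v(y)/\pi(v)$. The backward densities have an analogous bound. So each step in either direction contracts $L^1$ distances between laws by $\theta$. Now change the data one at a time. □

### 3.2 Proof of theorem 3.1

The construction has parameters $\sigma,K,L,N,q$, with $N>KL$. They are chosen in this order in steps 5 and 6.

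**Step 1: Signals.** Cover $E$ by finitely many open balls of radius $\varepsilon/10$. Since $E$ is connected, we can list them cyclically as $B_0,\dots,B_{n-1}$, with repetitions and $n\ge3$, so that consecutive balls meet. Put $\chi_j=1_{B_j}/\sum_i1_{B_i}$.

On the circle $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\cdot|$, define the probability densities

$$a_j(w)=n\max(0,\,1-n|w-j/n|).$$

At each site $s\in\mathbb Z$ do the following, for the moment with independent auxiliary randomness:

- Draw a label $J_s=j$ with probability $\chi_j(X_s)$.
- Draw $W_s^K\in\mathbb T$ with density $a_{J_s}$.
- For $l=K,\dots,2$, obtain $W_s^{l-1}$ from $W_s^l$ by adding an independent uniform variable on $[-\sigma,\sigma]$, where $\sigma<1/4$.

We call $W_s^l$ the signal of *level* $l$. Let $k_l(w,x)$ be its density given $X_s=x$, and let $\Lambda_l$ be the supremum over $x$ of its Lipschitz constant in $w$. Then

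$$k_l\le n,\qquad \int k_l(w,x)\,\pi(dx)\ge c:=n\min_j\pi(\chi_j)>0,\qquad \Lambda_l\le n^2. \tag{1}$$

These bounds hold for $l=K$ because $\sum_j a_j=n$, and convolution preserves them.

Some convolution power of the uniform density on $[-\sigma,\sigma]$ is bounded below on $\mathbb T$ by a constant $\gamma>0$. Convolving with it multiplies Lipschitz constants by at most $1-\gamma$. Hence, for fixed $\sigma$,

$$\Lambda_1\to0\quad\text{as }K\to\infty. \tag{2}$$

**Step 2: Removing the auxiliary randomness.** The signals at $s$ can be generated from $J_s$ and one uniform variable $\zeta_s$. Apply lemma 3.2 with $g_j(x,y)=\chi_j(y)$ to the functions $p(x,y)f(y)$, where $f$ runs through $1$ and all functions

$$P\big(\chi_{j_1}P(\chi_{j_2}\cdots P\chi_{j_r})\big),\qquad 1\le r\le N.$$

Redefine $(J_s,\zeta_s)=(h,\zeta)(X_{s-1},X_s)$.

Integrate out $X_t,X_{t-1},\dots,X_{t-N+1}$ in turn. This shows that, given $(X_r)_{r\le t-N}$, the signals at the sites $t-N+1,\dots,t$ have exactly the joint law they had in step 1. Moreover, $X_s\in B_{J_s}$ still holds almost surely.

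**Step 3: Innovations.** Read $W_s^l$ at time $t=s+lL$. The $K$ signals due at one time are read in order of increasing level.

Just before reading $W^l_s$, condition on $(X_r)_{r\le t-N}$ and on all signals read so far. These σ-fields increase in the order of reading. By step 2 we may compute the conditional law of $W_s^l$ in the model of step 1.

For a site $r\ne s$ in $(t-N,t]$, let $l(r)$ be the highest level already read, and put

$$g_r=k_{l(r)}\big(W_r^{l(r)},\cdot\big).$$

Put $g_r=1$ if no signal at $r$ has been read. Lower levels carry no further information about $X_r$. Let $m$ be the density of lemma 3.3 for these weights, with $r_0=t-N$ and $x_0=X_{t-N}$, and put

$$G(w)=\int k_l(w,x)m(x)\,\pi(dx).$$

By (1), $G$ takes values in $[cC^{-4},n]$ and has Lipschitz constant at most $n^2$.

For $l=1$, let $D=W_s^1\in[0,1)$. Its conditional density is $G$. For $l\ge2$, let $D=W_s^l-W_s^{l-1}\in[-\sigma,\sigma]$. By Bayes' rule, its conditional density is proportional to $G(W_s^{l-1}+\cdot)$.

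Let $Z_t^l$ be the conditional distribution function of $D$, evaluated at $D$. It is uniform on $[0,1]$ given the current σ-field, and measurable with respect to the next one. So all the $Z_t^l$ are independent, and

$$U_t=\big(\lfloor qZ_t^1\rfloor,\dots,\lfloor qZ_t^K\rfloor\big)$$

is an independent sequence, uniform on $\{0,\dots,q-1\}^K$. Each $U_t$ is the same function of $X_{t-N},\dots,X_t$.

**Step 4: The decoder.** The decoder starts at a time $t_0$ and estimates all signals read earlier by $0$. It then computes estimates $\hat W_s^l$ in the order of reading, by inverting the distribution functions of step 3. In doing so it uses a fixed point of $E$ for $X_{t-N}$, its own estimates for the earlier signals, and $\lfloor qZ_t^l\rfloor/q$ for $Z_t^l$. The formulas and bounds of step 3 are valid for arbitrary signal values, so this is well defined.

We need one elementary fact. Take two functions on an interval of length $\ell$, with values in $[b,n]$, that differ by at most $\eta'$. After normalization, their distribution functions differ by at most $2\eta'/b$ and have slope at least $b/(n\ell)$. So the $u$-quantile of one and the $u'$-quantile of the other differ by at most

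$$(n\ell/b)\,\big(2\eta'/b+|u-u'|\big).$$

Put

$$\delta_s^l=|\hat W_s^l-W_s^l|,\qquad \eta=\theta^{N-KL}+\frac1q,\qquad S=\sum_{r\ne s}\theta^{|r-s|}\Lambda_{l(r)}\,\delta_r^{l(r)},$$

where the sum runs over the sites in $(t-N,t]$ at which a signal has been read. The fact just stated and lemma 3.3 give, for $t\ge t_0$,

$$\delta_s^1\le A(S+\eta),\qquad \delta_s^l\le A\,\delta_s^{l-1}+A\sigma(S+\eta)\quad(l\ge2). \tag{3}$$

Here $A\ge1$ depends only on $C,c,n$. In particular, it does not depend on the five parameters.

**Step 5: Contraction.** Put $\Theta=\sum_{i\ne0}\theta^{|i|}$, $B=A(1+n^2\Theta)$ and $M=8B$. Choose $\sigma$, then $K$ by (2), and then $L$, so that

$$A\sigma n^2\Theta\le\tfrac14,\qquad A\Lambda_1\Theta\le\tfrac14,\qquad B\theta^LM^K\le\tfrac18 .$$

Call $\delta_s^l/M^l$ the *weighted error*. Let $\delta^*$ be the largest weighted error among the previously read signals at sites in $(t-N,t]$. We sort the error terms on the right of (3) by level.

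- Terms of level $l$ contribute at most $M^l\delta^*/4$. This follows from the choice of $\sigma$ if $l\ge2$, and from the choice of $K$ if $l=1$.
- Terms of lower level contribute at most $BM^{l-1}\delta^*=M^l\delta^*/8$.
- A signal of higher level has been read only at sites $r<s-L$. These terms contribute at most $B\theta^LM^K\delta^*\le\delta^*/8$.

Altogether,

$$\delta_s^l/M^l\le\tfrac12\delta^*+B\eta .$$

All weighted errors are at most $1$, and the signals entering $\delta^*$ were read after time $t-N$. By induction on $i$, every signal read at a time $t\ge t_0+iN$ therefore has weighted error at most $2^{-i-1}+2B\eta$.

**Step 6: The partition.** Choose $N$, $q$ and $i$ so large that $M^K(2^{-i-1}+2B\eta)<1/n$. Put

$$Y_s=(U_{s+KL-iN},\dots,U_{s+KL}).$$

This is a function of a finite window of $X$. It is a Markov chain, because it consists of overlapping blocks of an independent sequence.

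From $Y_s$ the decoder obtains $W_s^K$ within $1/n$, and hence $J_s/n$ within $2/n$. So $Y_s$ confines $X_s$ almost surely to five consecutive balls. Their union has diameter at most $\varepsilon$. □

**Remark** Jaeger stresses that often only a projection $\varphi(X_t)$ is observed. For continuous $\varphi$ into a metric space, a weaker statement survives. Use preimages of balls in $\varphi(E)$ in step 1, omit step 2, and condition only on the signals in step 3. The conditional distribution functions are then averages over $x_0$ of those above, so (3) still holds. One obtains an exact finite chain that locates $\varphi(X_t)$ within $\varepsilon$. However, its symbols use auxiliary randomness and a window of observations that is infinite to the left.

## 4 Two-point partitions and hierarchies for diffusions

The chain of theorem 3.1 has no eigenvalues other than $0$ and $1$. It stores slow processes in long blocks. For a flow perturbed by white noise one can do better.

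Let $E$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Consider the stationary diffusion with generator $\Delta+b\cdot\nabla$, where $b$ is a smooth vector field. Every smooth nondegenerate diffusion has this form for a suitable metric. Let $X_t$ be its state at time $t\tau$, for a fixed lag $\tau>0$. Then $p$ is smooth and positive, and $\pi$ has a smooth positive density.

**Theorem 4.1** For such a diffusion and any $\varepsilon_1>\varepsilon_2>\dots>0$, there are stochastic matrices $Q_1,Q_2,\dots$ with positive entries and the following properties.

1. For every $n$ there are Markov partitions $h_1,\dots,h_n$ with window $\{-1,0\}$ such that $h_i$ has transition matrix $Q_i$ and mesh at most $\varepsilon_i$. For $i<n$, each cell of $h_i$ is a union of cells of $h_{i+1}$.
2. The nonzero eigenvalues of $Q_i$, counted with algebraic multiplicity, are among those of $P$. They include all eigenvalues of $P$ of modulus at least $\varepsilon_i$.

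The plan is to split $p(x,y)$ into pieces that are localized in $y$ and have rank one on a finite-dimensional invariant space. Truncating $p$ to that space leaves a remainder, which must be distributed over the pieces without becoming visible on the space. This succeeds because the remainder has size $e^{-cR}$ at spectral cutoff $R$, whereas localizing it costs only a factor $e^{O(\sqrt R)}$.

### 4.1 Invariant subspaces

In this subsection $c$ and $C$ denote varying positive constants, independent of $R$. By root functions I mean generalized eigenfunctions of the generator.

**Lemma 4.2** There is a real Sobolev Hilbert space $H$, continuously embedded in the continuous functions, and an increasing family of finite-dimensional $P$-invariant spaces $V_R\subset C^\infty(E)$, indexed by a sequence $R\to\infty$, with the following properties. Each $V_R$ contains $1$. Their union is dense in $H$ and contains the real and imaginary parts of all root functions. If $\Pi_R$ is the orthogonal projection of $H$ onto $V_R$, then for large $R$

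$$\sup_y\|p(\cdot,y)-\Pi_Rp(\cdot,y)\|_\infty\le e^{-cR}. \tag{4}$$

For every nonempty open $\omega\subseteq E$ and large $R$,

$$\|f\|_\infty\le e^{C_\omega\sqrt R}\,\|f\|_{L^2(\omega,\pi)}\qquad(f\in V_R). \tag{5}$$

Completeness of the root functions is classical [2]. In the reversible case, (5) is the spectral inequality of [15] [11]. Léautaud [14] treats root functions with an exponent that depends on the dimension. I need an exponent below $1$ in all dimensions, so I include a proof.

**Proof** Write $\|\cdot\|$ for the norm of the complex space $L^2(\mathrm{vol})$. Put

$$\mathcal L=\kappa-\Delta-b\cdot\nabla,\qquad \kappa=3+\|b\|_\infty^2/2,\qquad \beta=1+\|b\|_\infty .$$

If $\|f\|=1$, then $z=\langle\mathcal Lf,f\rangle$ satisfies $\operatorname{Re}z\ge3+\|\nabla f\|^2/2$ and $|\operatorname{Im}z|\le\|b\|_\infty\|\nabla f\|$. Hence $\operatorname{Re}\sqrt z\ge\sqrt3$ and $|\operatorname{Im}\sqrt z|\le\beta-1$. The numerical range of $\mathcal L$ therefore lies in

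$$\Omega=\{w^2:\operatorname{Re}w\ge1,\ |\operatorname{Im}w|\le\beta\},$$

at distance at least $1$ from the boundary. So $\|(z-\mathcal L)^{-1}\|\le1$ on $\partial\Omega$ and outside $\Omega$.

Fix an integer $k>d/2$. Let $H$ be the real Sobolev space of order $2k$, with norm $\|\mathcal L^kf\|$. We use two published facts.

(i) The operator $\mathcal L^{-1}$ lies in the Schatten class of order $k$. By Carleman's resolvent inequality and the minimum modulus theorem [6, XI.9] [2], there is a sequence $R\to\infty$ such that $\|(z-\mathcal L)^{-1}\|\le\exp(R^{k+1})$ on $|z|=R$.

(ii) Given $\omega$, there are $C$ and $\mu\in(0,1)$ such that every smooth solution of $\partial_t^2u=\mathcal Lu$ on $[0,3]\times E$ with $u(0)=0$ satisfies

$$\|u\|_{L^2((1,2)\times E)}\le C\,\|u\|_{H^1((0,3)\times E)}^{1-\mu}\,\|\partial_tu(0)\|_{L^2(\omega)}^{\mu}.$$

This is the interpolation inequality of Lebeau and Robbiano [15]. It follows from local Carleman estimates, which are unaffected by lower-order terms; see [13] [14].

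For large $R$ from (i), let $V_R$ consist of the real functions in the sum of the root spaces of $\mathcal L$ with eigenvalues in $|z|<R$. Let $\Omega_-$ and $\Omega_+$ be the parts of $\Omega$ inside and outside this circle.

To overcome the large bound in (i) we need a very steep holomorphic cutoff. Let $\Psi(w)$ be the multiple of $\int_w^{+\infty}\exp(-\cosh(v/\beta))\,dv$ that tends to $1$ at $-\infty$. On the strip $|\operatorname{Im}v|\le\beta$ we have $\operatorname{Re}\cosh(v/\beta)\ge e^{|\operatorname{Re}v|/\beta}/4$. Consequently, on this strip,

$$\big|\Psi(w)-1[\operatorname{Re}w<0]\big|\le C\exp\big(-e^{|\operatorname{Re}w|/\beta}/4\big). \tag{6}$$

*Proof of (4) and of density.* For $s>0$ put $F(z)=z^ke^{-sz}$, so that

$$\mathcal L^ke^{-s\mathcal L}=\frac1{2\pi i}\int_{\partial\Omega}F(z)(z-\mathcal L)^{-1}dz .$$

Split $F=F(1-\psi)+F\psi$, with $\psi(z)=\Psi(\sqrt z-\sqrt R/2)$.

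The integral of the first part has norm at most $e^{-cR}$. Where $\operatorname{Re}\sqrt z\le\sqrt R/4$ this follows from (6), and elsewhere from $\operatorname{Re}z\ge R/16-\beta^2$.

The integral of the second part is the sum of the integrals over $\partial\Omega_-$ and $\partial\Omega_+$. The former has its range in $V_R+iV_R$. The latter has norm at most $e^{-R}$, because on $\Omega_+$ the doubly exponential bound (6) outweighs (i).

Thus, for real $g$, the $H$-distance from $e^{-s\mathcal L}g$ to $V_R$ is at most $e^{-cR}\|g\|$, with $c$ depending on $s$. Density follows, since $e^{-s\mathcal L}g\to g$ in $H$ as $s\to0$ for $g\in H$. The Chapman–Kolmogorov equation gives $p(\cdot,y)=e^{-\tau\mathcal L/2}g_y$ with $\sup_y\|g_y\|<\infty$, which proves (4).

*Proof of (5).* Let $F$ be holomorphic near $\Omega$, with $|F(z)|\le Ce^{4\operatorname{Re}\sqrt z}$ on $\Omega$. We claim that

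$$\|F(\mathcal L)f\|\le e^{C\sqrt R}\|f\|\qquad(f\in V_R). \tag{7}$$

This time take $\psi(z)=\Psi(\sqrt z-2\sqrt R)$. Compute $(F\psi)(\mathcal L)f$ by integrating over $\partial\Omega$, where the resolvent has norm at most $1$. By (6) this part obeys (7). Compute $(F(1-\psi))(\mathcal L)f$ by integrating over $\partial\Omega_-$. By (6) and (i) this part is $o(1)\|f\|$. The claim follows.

Now put $u(t)=\mathcal L^{-1/2}\sinh(t\mathcal L^{1/2})f\in V_R$. It satisfies the hypotheses of (ii), with $\partial_tu(0)=f$. Applying (7) to $u$, $\partial_tu$ and $\mathcal Lu$ bounds its $H^1$ norm by $e^{C\sqrt R}\|f\|$. Applying (7) with $F(z)=\sqrt z/\sinh(t\sqrt z)$ to $u(t)$ gives $\|f\|\le e^{C\sqrt R}\|u(t)\|$ for $1\le t\le2$. So (ii) yields

$$\|f\|\le e^{C\sqrt R}\|f\|_{L^2(\omega)}.$$

Finally, $\|f\|_\infty\le C\|\mathcal L^kf\|\le e^{C\sqrt R}\|f\|$ by (7). □

### 4.2 Splitting the transition density

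**Definition 4.3** Let $V$ be the space of constants or one of the $V_R$. A *splitting over* $V$ is a finite family of kernels $t_a(x,y)=\chi_a(y)s_a(x,y)$ with sum $p$ such that:

1. $\chi_a\ge0$ is continuous and not identically zero.
2. $s_a$ is Borel and bounded below by a positive constant, and the functions $s_a(\cdot,y)$ form a relatively compact subset of $H$.
3. There are a positive function $q_a\in V$ and a probability measure $\nu_a$ with

$$T_af(x):=\int t_a(x,y)f(y)\,\pi(dy)=q_a(x)\,\nu_a(f)\qquad(f\in V).$$

We call $E_a=\{\chi_a>0\}$ the *region* of $a$.

The $T_a$ play the role of observable operators [10]. The single kernel $p$ is a splitting over the constants.

**Proposition 4.4** Let a splitting over $V$ and $\varepsilon>0$ be given. For all large $R$ there is a splitting over $V_R$ in which every symbol $a'$ has an old symbol as its *parent*, such that:

1. $E_{a'}$ has diameter at most $\varepsilon$ and lies in the region of its parent.
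2. On $V$, the operators $T_{a'}$ with parent $a$ sum to $T_a$.

**Proof** The regions form an open cover of $E$. Choose a finite continuous partition of unity $(\varphi_j)$, with no $\varphi_j$ identically zero, such that each support has diameter at most $\varepsilon$ and lies in some region $E_{a_j}$. Choose $\alpha>0$ with $s_a\ge4\alpha$ for all $a$, and $\chi_{a_j}\ge\alpha$ on the support of $\varphi_j$. Below, $\Pi_R$ acts in the variable $x$.

*Step 1: Localize the remainder.* Put $r=p-\Pi_Rp$. For $f\in V_R$ we have $\Pi_RPf=Pf$. Hence $r(x,\cdot)$ is orthogonal to $V_R$ in $L^2(\pi)$. We construct a decomposition

$$r=\sum_jr_j,\qquad r_j(x,\cdot)\perp V_R,\qquad |r_j(x,y)|\le\delta_R\,\varphi_j(y),\qquad\delta_R\to0. \tag{8}$$

Join $i$ and $j$ if $\varphi_i\varphi_j\not\equiv0$. This graph is connected because $E$ is. Fix a spanning tree. For each tree edge $\{i,j\}$, fix a nonempty open set $\omega$ on which $\varphi_i$ and $\varphi_j$ have a positive lower bound. Let $\Phi$ be the sum of the $\varphi_l$ on the $i$-side of that edge. By (5) there is a unique $g(x,\cdot)\in V_R$ with

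$$\int_\omega g(x,y)f(y)\,\pi(dy)=\int\Phi(y)r(x,y)f(y)\,\pi(dy)\qquad(f\in V_R).$$

Taking $f=g(x,\cdot)$ and using (4) and (5), we get

$$\|g\|_\infty\le e^{2C_\omega\sqrt R}\|r\|_\infty\le e^{2C_\omega\sqrt R-cR}\to0 .$$

Start with $r_l=\varphi_lr$ for all $l$. For each tree edge, subtract $1_\omega(y)g(x,y)$ from $r_i$ and add it to $r_j$. The total is unchanged, and the bound in (8) holds. By construction, the sum of the $r_l$ on either side of any tree edge is orthogonal to $V_R$. A single $r_j$ equals $r$ minus the sums over the branches at $j$, so it is orthogonal to $V_R$ too. This proves (8).

*Step 2: Factor the truncated kernels.* The projections $\Pi_R$ converge to the identity uniformly on compact subsets of $H$. So $\Pi_Rs_a\ge3\alpha$ for large $R$.

The functions $\Pi_Rs_a(\cdot,y)-\alpha$ form a bounded subset of $V_R$, and each is at least $2\alpha$. Cover a small neighborhood of the closure of this set by finitely many small cubes. Their vertices $u_{am}\in V_R$ satisfy $u_{am}\ge\alpha$, and their convex hull contains that neighborhood. Therefore

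$$\Pi_Rs_a(x,y)=\alpha+\sum_mu_{am}(x)v_{am}(y)$$

with Borel barycentric weights $v_{am}$. Since the set stays away from the boundary of the hull, we can give the barycenter of the vertices a fixed positive share. The weights are then bounded below.

*Step 3: Assemble.* For each pair $(a,j)$ with $\chi_a\varphi_j\not\equiv0$, introduce the following kernels, all with parent $a$:

$$\chi_a(y)\varphi_j(y)\,u_{am}(x)v_{am}(y)\quad\text{for each }m,$$

$$\alpha\,\chi_a(y)\varphi_j(y)+1[a=a_j]\,r_j(x,y).$$

Their total is $\Pi_Rp+r=p$. For each of them take $\chi_{a'}=\chi_a\varphi_j$, which gives assertion 1.

Condition 2 of definition 4.3 needs checking only when $r_j$ occurs. There $s_{a'}=\alpha+r_j/(\chi_a\varphi_j)$, with $0/0=0$. This is at least $\alpha-\delta_R/\alpha$, which is positive for large $R$. Its sections are linear combinations, with bounded coefficients, of $r(\cdot,y)$ and finitely many fixed elements of $H$. So they form a relatively compact set.

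Condition 3 holds because each kernel is a positive element of $V_R$ times a nonnegative function of $y$, apart from a term $r_j$ that annihilates $V_R$.

Finally, on $V_R$ the operators with parent $a$ sum to $\Pi_RT_a$. On $V$ this equals $T_a$, since $q_a\in V\subseteq V_R$. □

### 4.3 Proof of theorem 4.1

Start with the splitting $\{p\}$ and apply proposition 4.4 with $\varepsilon_1,\varepsilon_2,\dots$ in turn. We obtain splittings over spaces $V_{R_1}\subseteq V_{R_2}\subseteq\cdots$. Take $R_i$ so large that $V_{R_i}+iV_{R_i}$ contains the generalized eigenspaces of $P$ for all eigenvalues of modulus at least $\varepsilon_i$. This is possible because these spaces are finite in number, finite-dimensional and invariant under the diffusion semigroup, so they are spanned by root functions.

For the $i$-th splitting put

$$Q_i(a,a')=\nu_a(q_{a'})>0 .$$

This matrix is stochastic, since $\sum_aq_a=P1=1$. Consider the maps $f\mapsto(\nu_a(f))_a$ and $(v_a)_a\mapsto\sum_av_aq_a$. Their two compositions are $Q_i$ and the restriction of $P$ to $V_{R_i}$. These therefore have the same nonzero eigenvalues with multiplicities, which proves assertion 2.

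Fix $n$. Apply lemma 3.2 to the weights $t_a/p$ of the $n$-th splitting and to the functions $p(x,y)f(y)$, with $f$ in a basis of $V_{R_n}$. This gives $h_n$. Define $h_{n-1},\dots,h_1$ by passing to parents, so that the partitions are nested.

Put $Y_t=h_i(X_{t-1},X_t)$. Almost surely $X_t$ lies in the region of its $n$-th level symbol, and hence in $E_{Y_t}$. So the mesh is at most $\varepsilon_i$. By assertion 2 of proposition 4.4, for almost every $x$,

$$\int p(x,y)\,1[h_i(x,y)=a]\,f(y)\,\pi(dy)=q_a(x)\nu_a(f)\qquad(f\in V_{R_i}).$$

Every $q_a$ lies in $V_{R_i}$, so this identity can be iterated backwards in time. It gives

$$\Pr(Y_1=a_1,\dots,Y_m=a_m)=\pi(q_{a_1})\,Q_i(a_1,a_2)\cdots Q_i(a_{m-1},a_m).$$

Thus $Y$ is a Markov chain with matrix $Q_i$. □

## 5 Limits of exact finite-state description

**Proposition 5.1**

1. A reversible diffusion as in section 4 has no Markov partition with window $\{0\}$ and more than one cell of positive measure.
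2. Let $(E,\pi)$ be as in definition 2.1, with $E$ disconnected. Some uniformly noisy system on $(E,\pi)$ has no Markov partition of sufficiently small mesh.
3. The stationary random walk on $\mathbb T$ with steps uniform on $[-1/10,1/10]$ has no Markov partition of mesh at most $1/10$.
4. There is a uniformly noisy system on $[-1,1]$ for which the required window length tends to infinity as the mesh tends to zero.

**Proof** We begin with an observation. Suppose $P$ is self-adjoint and $1_A(X_t)$ is a function of the current state of a stationary finite Markov chain. Let $m$ be the characteristic polynomial of its transition matrix. Then $\langle1_A,P^nm(P)1_A\rangle=0$ for all $n\ge0$. By self-adjointness,

$$m(P)1_A=0. \tag{9}$$

(1) Let $A$ be a cell. By (9), $1_A$ lies in a finite-dimensional invariant space. Since $P$ is injective, $1_A$ lies in the range of $P$, so it agrees almost everywhere with a smooth function. Connectedness forces $\pi(A)\in\{0,1\}$.

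(2) Let $A$ be a nontrivial clopen set. Choose bounded orthonormal functions $\phi_1,\phi_2,\dots$ of mean zero, with $\phi_1$ proportional to $1_A-\pi(A)$. Put

$$p(x,y)=1+\sum_n\lambda_n\big(\phi_n(x)\phi_{n+1}(y)+\phi_{n+1}(x)\phi_n(y)\big),$$

with $\lambda_n>0$ so small that the series is bounded by $1/2$. For a polynomial $m$ of degree $n$, the coefficient of $\phi_{n+1}$ in $m(P)1_A$ is nonzero, so (9) fails. But a partition of mesh less than $\operatorname{dist}(A,E\setminus A)$ determines $1_A(X_t)$.

(3) Suppose such a partition exists, with matrix $Q$ on the symbols of positive probability. Pick $z_a\in E_a$. Let $D(a,a')$ be the representative of $z_{a'}-z_a$ in $(-1/2,1/2]$.

Write $z_{Y_t}=X_t+\eta_t$ with $|\eta_t|\le1/10$, and let $\xi_t$ be the steps of the walk. Then $D(Y_{t-1},Y_t)=\xi_t+\eta_t-\eta_{t-1}$. So the partial sums of $D$ and of $\xi$ differ by a bounded amount. Comparing the growth rates of their exponential moments, we find that the matrix $Q(a,a')e^{sD(a,a')}$ has spectral radius

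$$\frac{\sinh(s/10)}{s/10}\qquad(s>0).$$

Let $\mu$ be the largest mean of $D$ over a cycle of the transition graph. The spectral radius lies between $ce^{s\mu}$ and $e^{s\mu}$, for some $c>0$. The lower bound comes from a maximizing cycle, and the upper bound from decomposing paths into cycles. But the displayed function is asymptotic to $5e^{s/10}/s$, which is not comparable to $e^{s\mu}$ for any $\mu$.

(4) Let $\pi$ be uniform on $[-1,1]$, and put

$$p(x,y)=1+\tfrac12\operatorname{sgn}(xy)\,1[\,|y|<|x|\,].$$

Then $P$ annihilates even functions of mean zero. On odd functions, identified with $L^2(0,1)$, it acts as $\mathcal V/2$, where $\mathcal Vf(x)=\int_0^xf$.

Take a Markov partition with window in $[-k,k]$ and mesh at most $\varepsilon$. There is a function $F(Y_0)$ of mean zero within $2\varepsilon$ of $X_0$. Let $f$ and $g$ be the odd parts of $\mathbb E[F(Y_0)\mid X_{-k}=\cdot\,]$ and $\mathbb E[F(Y_0)\mid X_k=\cdot\,]$. For $n\ge1$,

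$$c_n:=\mathbb E[F(Y_0)F(Y_{2k+n})]=2^{-n}\langle g,\mathcal V^nf\rangle .$$

This sequence satisfies a linear recurrence and decays faster than any exponential. Hence it vanishes from some $n_0$ on.

The closed invariant subspaces of $\mathcal V$ are the spaces $L^2(a,1)$, $0\le a\le1$ [5]. The closed span of the $\mathcal V^nf$, $n\ge n_0$, is one of them, and $g$ is orthogonal to it. Since $\mathcal V^{n_0}f$ vanishes on $(0,a)$, differentiation shows that $\mathcal Vf$ does too. Hence $c_1=0$.

On the other hand, $c_1$ is within $O(\varepsilon)$ of

$$\mathbb E[X_0X_{2k+1}]=2^{-2k-1}\langle x,\mathcal V^{2k+1}x\rangle>0 .$$

So for fixed $k$ the mesh is bounded below. □

Theorem 3.1 and assertion 2 together characterize connectedness. For $(E,\pi)$ as in definition 2.1, every uniformly noisy system has Markov partitions of arbitrarily small mesh if and only if $E$ is connected.

## 6 Conclusion

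For uniformly noisy systems on compact connected spaces, the finite-state level of description sought in [9] exists exactly, at every resolution. The symbols have to classify segments of trajectories. For smooth nondegenerate diffusions, single transitions are enough, which supports Jaeger's emphasis on $E\times E$. In that case exact generators can also be merged into coarser exact generators, although I do not claim that the merging obeys his criterion for group transitions.

Several questions remain. It would be useful to know how few cells are needed, and whether they can be learned from data. I do not know when finite windows suffice for a partially observed system. Finally, proposition 5.1 shows that bounded noise can obstruct exact descriptions, and it is open which systems with bounded noise admit them.
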